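# Minimax Rates for Learning under Latent Covariate Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with low average loss may still fail on a minority that the data never identify. We determine how accurately one can minimize the worst-case loss over all covariate subpopulations of proportion at least $\alpha$, as well as its $L^p$ upper bounds for $p\le 2$. The answer depends on the sample size only through $N=n\alpha^p$. For arbitrary families of Lipschitz losses with Lipschitz conditional risks, a convex procedure attains the optimal rate $N^{-1/(d+2)}$. For finite-dimensional models with $\beta$-Hölder conditional risks, the optimal rate is $N^{-\beta/(2\beta+d)}(\log N)^{-(\beta+d)/(2\beta+d)}$. The upper bounds hold for every covariate distribution on the cube, and the lower bounds match them up to constants. Our method also closes the logarithmic gap left by Lepski, Nemirovski and Spokoiny for estimating the $L^1$ norm of a Hölder function.

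## 1 Introduction

Training data often pool several populations without recording which one produced each example. To protect these unlabeled groups, Duchi, Hashimoto and Namkoong [4] judge a model by its loss on the hardest sufficiently large subpopulation. They call the resulting problem marginal distributionally robust optimization (DRO). Their upper and lower bounds on its statistical cost differ by a power of the sample size. We identify that cost up to constants.

We observe $n$ independent copies of $(X,Y)\sim P$, with $X\in[0,1]^d$. For a loss $\ell(\theta;x,y)\in[0,1]$, the conditional risk of a model $\theta\in\Theta$ is
$$m_\theta(x)=\mathbb E[\ell(\theta;X,Y)\mid X=x].$$
The worst-case subpopulation risk is the supremum of $\mathbb E_{Q_0}[m_\theta(X)]$ over decompositions $P_X=aQ_0+(1-a)Q_1$ with $a\ge\alpha$. By duality [4, Lemma 1], it is the case $p=1$ of
$$R_p(\theta)=\inf_{\eta\ge0}\Big\{\eta+\frac1\alpha\big(\mathbb E(m_\theta(X)-\eta)_+^p\big)^{1/p}\Big\}.\tag{1}$$
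Jensen's inequality gives $R_1\le R_p$. Throughout, $p\in[1,2]$, $\alpha\in(0,1]$, and
$$N=n\alpha^p,\qquad \varepsilon_N=N^{-\frac{\beta}{2\beta+d}}(\log N)^{-\frac{\beta+d}{2\beta+d}},$$
where $\beta>0$ is the smoothness of $m_\theta$.

### 1.1 Overview of results

The main theorem of [4] treats Lipschitz problems with $p\in(1,2]$. It bounds the excess risk $R_p(\hat\theta)-\inf_\theta R_p(\theta)$ by a quantity of order
$$\alpha^{-1}\big(\lambda^{q-1}+\lambda^{-q}n^{-\frac{p-1}{d+1}}\big),\qquad q=\frac p{p-1},$$
where $\lambda$ is a small tuning parameter. The first term does not vanish for fixed $\lambda$. Balancing the two terms gives $n^{-(p-1)/((p+1)(d+1))}$. This is at best $n^{-1/(3d+3)}$, and it degenerates as $p\downarrow1$.

Under the same structural assumptions, Theorem 1 obtains $N^{-1/(d+2)}$ with a convex procedure. It includes $p=1$, so it competes with the best worst-case subpopulation risk itself.

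Our main result, Theorem 2, concerns finite-dimensional $\Theta$ and any $\beta>0$. It gives an estimator that satisfies, with high probability,
$$R_1(\hat\theta)\le R_p(\hat\theta)\le\inf_{\theta\in\Theta}R_p(\theta)+C\varepsilon_N .$$
This is faster than the rate at which $m_\theta$ can be estimated. It requires no covariate density, margin condition, replicate labels, or knowledge of the noise law. Theorem 3 shows that both rates are optimal, jointly in $n$ and $\alpha\le1/2$.

The estimator of Theorem 2 is not convex, and its constants are large. Its role is to settle the statistical question, and we make no empirical claims for it.

### 1.2 Related work

**Worst-case subpopulations.** The lower bound in [4, Theorem 2] has order $n^{-2\beta/(2\beta+d')}$ with $d'\in\{d-1,d\}$, which is polynomially smaller than ours. Li, Mittal, Namkoong and Xia [8] study the evaluation of a given model. Their finite-sample bounds are driven by the error of a first-stage regression, whose minimax order on a Hölder ball is $n^{-\beta/(2\beta+d)}$. They also obtain root-$n$ limits under further conditions.

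**Nonsmooth functionals.** Lepski, Nemirovski and Spokoiny [7] estimate the $L^1$ norm of a Hölder function in white noise at rate $(n\log n)^{-\beta/(2\beta+1)}$. Their lower bound is smaller by a power of $\log n$. Han, Jiao and Mukherjee [6] prove this upper rate optimal on Besov balls with finite integrability index. They leave the Hölder case open and suggest that the same rate is optimal there. Corollary 1 shows that the Hölder rate is strictly faster.

**Techniques.** From [7], Cai and Low [3], and [6] we take the strategy of approximating a kink by an analytic function and estimating that function with little bias. Pilot estimates, clipping, and moment-matching priors also come from this literature. Our weights use the barycentric spanners of Awerbuch and Kleinberg [2], and telescoping over resolutions is familiar from multilevel Monte Carlo [5]. The main new step is to truncate a generating function by a degree that charges more for finer resolutions.

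## 2 A Convex Procedure for Lipschitz Losses

We begin by comparing (1) with its value on the observed covariates. For $v\in\mathbb R^n$, define
$$\|v\|=\Big(\frac1N\sum_{a=1}^n|v_a|^p\Big)^{1/p},\qquad \Phi(v)=\inf_{\eta\ge0}\{\eta+\|(v-\eta)_+\|\}.$$
The vector norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are unnormalized. Inside $\Phi$ and $\|\cdot\|$, we identify a function with its values at the sample points.

**Lemma 1.** *(i) For all $v,v'\in\mathbb R^n$,*
$$|\Phi(v)-\Phi(v')|\le\min\{\|v-v'\|_\infty,\ 2\|v-v'\|_2/\sqrt N\}.$$

*(ii) Let $H,H'$ be nonnegative functions on a subset of $[0,1]$ containing $1$. Suppose $H(1)=H'(1)=0$ and $|\sqrt H-\sqrt{H'}|\le\epsilon$. Then the infima of $\eta+H(\eta)^{1/p}/\alpha$ and $\eta+H'(\eta)^{1/p}/\alpha$ differ by at most $2\epsilon\alpha^{-p/2}$.*

*(iii) For fixed $\theta$ and $u,N\ge1$, with probability at least $1-2(N+2)e^{-u}$ we have $|\Phi(m_\theta)-R_p(\theta)|\le C\sqrt{u/N}$, where $C$ is universal.*

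See Section A.1 for the proof. Fix $L\ge1$. Up to rescaling and Lipschitz extension, the following is the setting of [4, Theorem 1].

**Assumption A1.** $Y\in[0,1]$, and for every $\theta$ the maps $(x,y)\mapsto\ell(\theta;x,y)$ and $m_\theta:[0,1]^d\to[0,1]$ are $L$-Lipschitz.

Partition $[0,1]^d$ into cubes of side $h=1/\lceil N^{1/(d+2)}\rceil$. Let $\hat m_{\theta,a}$ be the average loss of the observations in the cube containing $X_a$. If the loss is convex in $\theta$, minimizing $\Phi(\hat m_\theta)$ over a convex $\Theta$ is a convex problem in $(\theta,\eta)$.

**Theorem 1.** *Let Assumption A1 hold, let $\Theta$ be arbitrary, and let $N,u\ge1$. With probability at least $1-2e^{-u}$,*
$$\sup_{\theta\in\Theta}|\Phi(\hat m_\theta)-R_p(\theta)|\le C(d,L)\Big(N^{-\frac1{d+2}}+\sqrt{u/N}\Big).$$
*On this event, any minimizer of $\Phi(\hat m_\theta)$ has excess risk at most twice the right side.*

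We prove the theorem in Section A.2.

## 3 Multiscale Approximation to the Worst-Case Loss

Let $r=\lceil\beta\rceil-1$. The class $\Lambda^\beta(L)$ consists of the functions on $[0,1]^d$ whose derivatives of orders $1,\dots,r$ are bounded by $L$ and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $L$. On a cube of side $h$, such a function is within $Ch^\beta$ of a polynomial of degree at most $r$, and it oscillates by at most $Ch^{\beta\wedge1}$. We replace Assumption A1 by the following.

**Assumption A2.** $m_\theta\in\Lambda^\beta(L)$ for every $\theta$. The set $\Theta$ lies in the unit ball of $\mathbb R^{d_\Theta}$, and the loss is $L$-Lipschitz in $\theta$.

Our construction conditions on the covariates. We therefore fix arbitrary points $x_1,\dots,x_n\in[0,1]^d$ and observations
$$Z_i=m_i+\xi_i,\qquad m_i=m(x_i)\in[0,1],\qquad m\in\Lambda^\beta(L),\tag{2}$$
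where the $\xi_i$ are independent and $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2/2}$ for all real $\lambda$. Given the covariates, the losses of a fixed $\theta$ have this form.

Define the constants
$$s=2+d/\beta,\qquad B=2+4\beta/d,\qquad\Gamma=3+2(s+1)B,\qquad r_0=2^{-d-1},\qquad r_1=2^{\beta/2}.$$
For a large integer $\kappa$ and a small $c>0$, set
$$K=\lceil c\log N\rceil,\qquad T=\kappa K,\qquad J=\lceil\beta^{-1}\log_2K\rceil,\qquad A=(K/N)^{1/s},\qquad\delta=A/K.$$
Thus $\delta\asymp\varepsilon_N$. We choose first $\kappa$, then $c$, then $N_0$, each depending only on $(d,\beta,L)$, and we assume $N\ge N_0$. In the analysis of (2), constants $C$ depend only on $(d,\beta,L)$ and not on the choice of $\kappa$ or $c$. For any prescribed $C'$, even one depending on $\kappa$, taking $c$ small and $N_0$ large ensures
$$A\le e^{-C'K}.\tag{3}$$

### 3.1 Weights for an arbitrary design

Local least squares can be unstable on an irregular design. Setting aside a few points repairs this. Let $D$ be the dimension of the space of polynomials of degree at most $r$.

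**Lemma 2.** *For every index set $I$ and integer $q\ge1$, there is a set $I'\subset I$ with $\min\{q,|I|\}\le|I'|\le Dq$ and the following property. Each $a\in I\setminus I'$ has a weight vector $w_a$ supported on $I'$ such that*
$$\|w_a\|_1\le D,\qquad\|w_a\|_2^2\le D/q,\qquad\sum_iw_{a,i}\pi(x_i)=\pi(x_a)$$
*for all polynomials $\pi$ of degree at most $r$.*

See Section A.3 for the proof. We call the removal of $I'$ a *$q$-peeling*. For $j\ge0$, let
$$A_j=2^{-\beta j},\qquad\delta_j=A_j/K,\qquad q_j=\lceil KA_j^{-2}\rceil .$$
Level $j$ is *critical* if $e^{-BK}\le A_j/A\le e^{BK}$.

Start at the first level with $q_j\ge n$, with all indices available, and proceed down to level $0$. At level $j$, do the following in each cube $Q$ of the dyadic partition of side $2^{-j}$.

1. Apply a $q_j$-peeling to the available indices in $Q$. Call the resulting weights $w_a^{\rm pil}$.
2. If $j$ is critical, then for $l=0,\dots,J$ in turn, apply a $\lceil4^{-dl}q_j\rceil$-peeling to the remaining indices in each dyadic subcube of $Q$ of side $2^{-j-l}$. Call the resulting weights $w_a^{(l)}$.
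3. *Assign* to $Q$ the indices that survive all these peelings. Only the removed indices are available at level $j-1$.

An assigned index has the pilot estimate $b_a=\langle w_a^{\rm pil},Z\rangle$. An index that is never assigned has $b_a=0$.

**Lemma 3.** *At most $CKA_j^{-2}$ indices are assigned to each cube of level $j$. The total number $n_j$ assigned at level $j$ satisfies $n_j/N\le C(A/A_j)^s$. At most $CK$ indices are never assigned.*

This is also proved in Section A.3.

### 3.2 The debiased estimator

Let $a$ be assigned at a critical level $j$, and put $\mu_a=\langle w_a^{(J)},m\rangle$. The pilot has bias $O(A_j)$, whereas $\mu_a$ is within $O(\delta_j)$ of $m_a$. The direct estimate $\langle w_a^{(J)},Z\rangle$ of $\mu_a$ is too noisy for our purposes, so we interpolate between resolutions. With $w_a^{(-1)}=0$, define for complex $t,z$
$$w_a(z)=\sum_{l=0}^Jz^{l+1}\big(w_a^{(l)}-w_a^{(l-1)}\big),\qquad G_a(t,z)=\prod_{i}\Big(1+t\,w_{a,i}(z)\frac{Z_i-b_a}{\delta_j}\Big).$$
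The noise is controlled on $|z|\le r_0<1$, while smoothness controls the signal on the larger disc $|z|\le r_1$. Because $r_1>1$, a Taylor polynomial of degree $O(K)$ in $z$ reaches the target $z=1$ accurately.

Writing $[t^kz^v]$ for a Taylor coefficient, we therefore let
$$M_{a,k}=\sum_{v=0}^T[t^kz^v]G_a,\quad\text{clipped to }[-r_0^{-3T},r_0^{-3T}].$$
Here $M_{a,0}=1$, and $M_{a,k}=0$ for $k>T$ because $w_a(0)=0$.

**Lemma 4.** *Let $u_a=(\mu_a-b_a)/\delta_j$ and $E_a=\{|b_a-m_a|\le e^KA_j\}$. Then*
$$\mathbb E\Big[1_{E_a}\sum_{k\ge1}\Big|\mathbb E[M_{a,k}\mid b_a]-\frac{u_a^k}{k!}\Big|\Big]\le e^{-\Gamma K}.$$

See Section A.4 for the proof. To use these estimates, we smooth the hinge. Fix a random variable $U$ with an even Schwartz density whose Fourier transform is supported in $[-\frac12,\frac12]$. One such density is the normalized square of the Fourier transform of a real, even, smooth bump supported in $[-\frac14,\frac14]$. Let $g(v)=\mathbb E(v+U)_+^p$, and define
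$$\hat\psi_a(\eta)=\begin{cases}\displaystyle\delta_j^p\sum_{k=0}^Tg^{(k)}\Big(\frac{b_a-\eta}{\delta_j}\Big)M_{a,k}&\text{if $a$ is assigned at a critical level $j$},\\[2mm](b_a-\eta)_+^p&\text{otherwise.}\end{cases}$$
Our estimate of $S(\eta)=\|(m-\eta)_+\|$ is
$$\hat S(\eta)=\Big(\frac1N\sum_a\hat\psi_a(\eta)\Big)_+^{1/p}.$$

### 3.3 Convergence guarantees

**Proposition 1.** *In model (2), for every design and every $\eta\in\mathbb R$, with probability at least $1-\exp(-N^c)$,*
$$S(\eta+\delta)-C\delta\le\hat S(\eta)\le S(\eta-\delta)+C\delta .$$

We defer the proof to Section A.5. Let $\hat S_\theta$ be the estimate computed from $Z_i=\ell(\theta;X_i,Y_i)$. Let $\Theta_N\subset\Theta$ be a $1/N$-net of size at most $(3N)^{d_\Theta}$, and define
$$\hat R(\theta)=\min_{\eta\in\delta\mathbb Z\cap[0,2]}\{\eta+\hat S_\theta(\eta)\},\qquad\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta_N}\hat R(\theta).$$

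**Theorem 2.** *There are $c_0,C,N_0>0$, depending only on $(d,\beta,L)$, such that the following holds. Let Assumption A2 hold, with $N\ge N_0$ and $d_\Theta\le N^{c_0}$. Then with probability at least $1-\exp(-N^{c_0})$, we have $\max_{\theta\in\Theta_N}|\hat R(\theta)-R_p(\theta)|\le C\varepsilon_N$ and*
$$R_1(\hat\theta)\le R_p(\hat\theta)\le\inf_{\theta\in\Theta}R_p(\theta)+C\,N^{-\frac{\beta}{2\beta+d}}(\log N)^{-\frac{\beta+d}{2\beta+d}}.$$

See Section A.6 for the proof. Since $0\le R_p\le1$, the excess risk bound also holds in expectation.

## 4 The Exact Hardness of Marginal DRO

For a loss and a class $\mathcal P$ of distributions, define the minimax excess risk
$$\mathcal M(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P\Big[R_p(\hat\theta)-\inf_{\theta\in\Theta}R_p(\theta)\Big].$$

**Theorem 3.** *There are $c_1,N_1>0$, depending only on $(d,\beta,p)$, such that the following hold whenever $\alpha\le1/2$ and $N\ge N_1$.*

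*(a) Let $\Theta=[0,1]$, $|Y|\le\frac12$, and $\ell(\theta;x,y)=\frac12+\theta y$. The class $\mathcal P$ of distributions satisfying Assumption A2 has $\mathcal M(\mathcal P)\ge c_1\varepsilon_N$.*

*(b) There is a family of losses, depending only on $d$, for which the class $\mathcal P$ of distributions satisfying Assumption A1 has $\mathcal M(\mathcal P)\ge c_1N^{-1/(d+2)}$.*

The proof, in Section A.7, uses a known covariate distribution with a piecewise constant density. Knowing $P_X$ therefore does not improve either worst-case rate.

## 5 A Consequence for the White Noise Model

The same two arguments resolve the Hölder case of the $L^1$ problem in [6, 7].

**Corollary 1.** *Observe $dY(t)=f(t)\,dt+n^{-1/2}dW(t)$ on $[0,1]$, where $W$ is standard Brownian motion. For every $\beta>0$,*
$$\inf_{\hat F}\ \sup_{f\in\Lambda^\beta(L),\,|f|\le1}\mathbb E\Big|\hat F-\int_0^1|f|\Big|\asymp n^{-\frac{\beta}{2\beta+1}}(\log n)^{-\frac{\beta+1}{2\beta+1}}.$$

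This improves the upper bound of [7] by the factor $(\log n)^{1/(2\beta+1)}$. See Section A.8 for the proof.

## A Proofs

### A.1 Proof of Lemma 1

For $t\ge0$ we have, coordinatewise,
$$(v-\eta-t)_+\le(v'-\eta)_++(|v-v'|-t)_+.\tag{4}$$
Hence $\Phi(v)\le\Phi(v')+t+\|(|v-v'|-t)_+\|$. For (i), take $t=\|v-v'\|_\infty$, or take $t=\|v-v'\|_2/\sqrt N$ and use $(x-t)_+^p\le t^{p-2}x^2$ for $x\ge0$. The same argument shows that (1) is $1$-Lipschitz in $m_\theta$ for the supremum norm.

In (ii), both infima are at most $1$. They are therefore unchanged if we replace $H^{1/p}/\alpha$ by $\min\{1,(\alpha^{-p/2}\sqrt H)^{2/p}\}$, and likewise for $H'$. The claim follows because $y\mapsto\min\{1,y^{2/p}\}$ is $2$-Lipschitz on $[0,\infty)$.

For (iii), restrict $\eta$ to the $\lceil N\rceil+1$ equally spaced points of $[0,1]$. Rounding upward shows that this changes each infimum by at most $1/N$. At a grid point, let $H$ and $H'$ be the population and sample means of $(m_\theta(X)-\eta)_+^p\in[0,1]$. Bernstein's inequality gives $|H-H'|\le\sqrt{2Hu/n}+u/n$ with probability at least $1-2e^{-u}$. Treating $H\ge u/n$ and $H<u/n$ separately yields $|\sqrt H-\sqrt{H'}|\le3\sqrt{u/n}$. Now apply a union bound and (ii). ∎

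### A.2 Proof of Theorem 1

Let $x_Q$ be the center of cube $Q$. Let $n_Q$ be its sample count, $\hat P_Q=n_Q/n$, and $P_Q=P(X\in Q)$.

We first compare $\Phi(m_\theta)$ with $R_p(\theta)$. Replacing $m_\theta$ by $m_\theta(x_Q)$ on each cube changes both by at most $Ch$. For any numbers $c_Q\in[0,1]$,
$$\Big|\Big(\sum_Qc_Q\hat P_Q\Big)^{1/2}-\Big(\sum_Qc_QP_Q\Big)^{1/2}\Big|^2\le\sum_Q\big(\hat P_Q^{1/2}-P_Q^{1/2}\big)^2\le\mathrm{KL}(\hat P\|P).$$
Agrawal [1] proves that a multinomial sample of size $n$ on $k$ cells satisfies $\mathbb Ee^{t\,\mathrm{KL}(\hat P\|P)}\le(1-t/n)^{-(k-1)}$ for $0\le t<n$. Taking $t=n/2$ gives $\mathrm{KL}(\hat P\|P)\le2(h^{-d}+u)/n$ with probability at least $1-e^{-u}$. On this event, Lemma 1(ii) yields
$$\sup_\theta|\Phi(m_\theta)-R_p(\theta)|\le Ch+C\sqrt{(h^{-d}+u)/N}.\tag{5}$$

Next we compare $\hat m_\theta$ with $m_\theta$. For $X_i\in Q$, replacing $\ell(\theta;X_i,Y_i)$ by $\ell(\theta;x_Q,Y_i)$ changes the loss and its conditional mean by at most $Ch$. Moreover,
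$$\ell(\theta;x_Q,Y_i)=\ell(\theta;x_Q,0)+\int_0^1\partial_y\ell(\theta;x_Q,y)1\{Y_i>y\}\,dy.$$
Thus, for all $\theta$ and all $X_a\in Q$, we have $|\hat m_{\theta,a}-m_\theta(X_a)|\le Ch+L\zeta_Q$, where
$$\zeta_Q=\int_0^1\Big|\frac1{n_Q}\sum_{X_i\in Q}\big(1\{Y_i>y\}-P(Y_i>y\mid X_i)\big)\Big|\,dy .$$
Given the covariates, the $\zeta_Q$ of the nonempty cubes are independent. The inner average is sub-Gaussian with variance proxy $1/(4n_Q)$, so Jensen's inequality gives $\mathbb E[e^{n_Q\zeta_Q^2}\mid X_1,\dots,X_n]\le\sqrt2$. Hence $\sum_Qn_Q\zeta_Q^2\le h^{-d}+u$ with probability at least $1-e^{-u}$.

By the two bounds in Lemma 1(i), $\sup_\theta|\Phi(\hat m_\theta)-\Phi(m_\theta)|$ is then also bounded as in (5). The choice of $h$ finishes the proof. ∎

### A.3 Proofs of Lemmas 2 and 3

Let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most $r$. Among the vectors $\phi(x_i)$, $i\in I$, choose a basis of their span with maximal volume. By Cramer's rule, each of the other vectors is a combination of this basis with coefficients in $[-1,1]$.

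Remove the basis and repeat, stopping after $q$ rounds or when no indices remain. Each round removes between $1$ and $D$ indices. A surviving index has $q$ representations with disjoint supports, and their average has the properties in Lemma 2.

For Lemma 3, the number of indices removed in a critical cube is at most
$$Dq_j+D\sum_{l=0}^J2^{dl}(4^{-dl}q_j+1)\le3Dq_j+2D\,2^{dJ}\le5Dq_j .$$
Here $2^{dJ}\le2^dK^{d/\beta}\le q_j$ by (3). The bound $5Dq_j$ also holds at noncritical levels.

No index is assigned at the starting level. At each subsequent level, a cube has at most $2^d\cdot5Dq_{j+1}\le CKA_j^{-2}$ available indices. There are $A_j^{-d/\beta}$ cubes and $N=KA^{-s}$, which gives the bound on $n_j$. At most $5Dq_0=5DK$ indices are removed at level $0$. ∎

### A.4 Proof of Lemma 4

We first record two consequences of Lemma 2. For an index assigned at any level $j$,
$$|\mathbb Eb_a-m_a|\le CA_j,\qquad b_a-\mathbb Eb_a\ \text{ is sub-Gaussian with variance proxy }DA_j^2/K.\tag{6}$$
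At a critical level we also have
$$|\langle w_a^{(l)},m\rangle-m_a|\le CA_j2^{-\beta l},\qquad\text{and in particular }|\mu_a-m_a|\le C\delta_j.\tag{7}$$

Drop the subscript $a$ from the weights and statistics, and let $\Delta=|b-m_a|/\delta_j$. By (6), for $\lambda>0$,
$$\mathbb Ee^{\lambda\Delta}\le2\exp(CK\lambda+DK\lambda^2/2).\tag{8}$$

Define $F(z)=\delta_j^{-1}\sum_iw_i(z)(m_i-b)$. Each $w^{(l)}$ sums to one, so
$$\delta_jF(z)=z\big(\langle w^{(0)},m\rangle-b\big)+\sum_{l=1}^Jz^{l+1}\langle w^{(l)}-w^{(l-1)},m\rangle .$$
Thus $F(1)=u$. Summing geometric series, using (7) and $\|w^{(l)}\|_2\le2^{dl}\sqrt{D/q_j}$, we obtain
$$|F(z)|\le C(K+\Delta)\ \text{ for }|z|\le r_1,\qquad\|w(z)\|_2^2\le DK\delta_j^2\ \text{ for }|z|\le r_0.\tag{9}$$

For an entire function $\Psi(t,z)$, let $\mathcal L_k\Psi=\sum_{v\le T}[t^kz^v]\Psi$. On the torus $\mathbb T=\{|t|=2,\ |z|=r_0\}$, Cauchy's formula gives
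$$|\mathcal L_k\Psi|\le2^{1-k}r_0^{-T}\operatorname*{avg}_{\mathbb T}|\Psi|.\tag{10}$$
We bound three errors in turn.

*Truncation.* The sum of $[t^kz^v]e^{tF(z)}$ over all $v$ is $u^k/k!$. Cauchy's estimate on $|t|=2$, $|z|=r_1$, together with (9), gives
$$|\mathcal L_ke^{tF}-u^k/k!|\le2^{-k}r_1^{-T}e^{C(K+\Delta)}.\tag{11}$$

*Replacing the product by an exponential.* On $E_a$, every point $x_i$ in the cube of $a$ satisfies
$$|m_i-b|\le CA_j^{1\wedge(1/\beta)}+e^KA_j\le r_0^T,$$
where the last step uses $A_j\le e^{BK}A$ and (3). For $(t,z)\in\mathbb T$, put $y_i=tw_i(z)(m_i-b)/\delta_j$. Then
$$\sum_iy_i=tF(z),\qquad\sum_i|y_i|^2\le4DKr_0^{2T}\le\tfrac14 .$$
The support of the pilot weights is disjoint from that of $w(z)$, so $\mathbb E[G\mid b]=\prod_i(1+y_i)$. Since $|\log(1+y)-y|\le|y|^2$ for $|y|\le\frac12$,
$$|\mathbb E[G\mid b]-e^{tF}|\le2|e^{tF}|\sum_i|y_i|^2\le r_0^{2T}e^{C(K+\Delta)}.$$
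By (10), on $E_a$,
$$|\mathbb E[\mathcal L_kG\mid b]-\mathcal L_ke^{tF}|\le2^{-k}r_0^Te^{C(K+\Delta)}.\tag{12}$$

*Clipping.* On $E_a$ and for $(t,z)\in\mathbb T$, independence and $\operatorname{Var}\xi_i\le1$ give
$$\mathbb E[|G|^2\mid b]\le\prod_i\Big(|1+y_i|^2+\frac{4|w_i(z)|^2}{\delta_j^2}\Big)\le\exp\big(2\operatorname{Re}(tF)+\tfrac14+4DK\big)\le e^{C(K+\Delta)}.$$
Clipping changes a real number $x$ by at most $r_0^{3T}x^2$. By (10) and Jensen's inequality, on $E_a$,
$$\mathbb E[|M_k-\mathcal L_kG|\mid b]\le4^{-k}r_0^Te^{C(K+\Delta)}.\tag{13}$$

Sum (11)–(13) over $k\ge1$ and take expectations using (8). The quantity in the lemma is at most $e^{CK}(r_1^{-\kappa K}+2r_0^{\kappa K})$. This $C$ does not depend on $\kappa$, so a sufficiently large $\kappa$ proves the claim. ∎

### A.5 Proof of Proposition 1

#### Preliminaries

We claim that
$$|g^{(k)}(v)|\le C(1+v_+)^{p-1}\qquad\text{for all }k\ge1\text{ and }v\in\mathbb R.\tag{14}$$
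Let $\varrho$ be the density of $U$ and let $\chi(v)=pv^{p-1}$ for $v>0$, with $\chi(v)=0$ otherwise. Then $g'=\chi*\varrho$, which gives the case $k=1$. For $k\ge2$,
$$g^{(k)}(v)=\int(\chi(v-x)-\chi(v))\varrho^{(k-1)}(x)\,dx,\qquad|\chi(v-x)-\chi(v)|\le2(1+|x|).$$
The function $t^{k-1}\hat\varrho(t)$ is supported in $[-\frac12,\frac12]$, where it and its first three derivatives are bounded uniformly in $k$. Hence $|\varrho^{(k-1)}(x)|\le C(1+|x|)^{-3}$, which proves (14). In particular, every Taylor series of $g$ converges to $g$ on all of $\mathbb R$.

By (6), every assigned index satisfies
$$P(E_a^c)\le2\exp(-Ke^{2K}/(8D))\le\exp(-e^{2K}),\tag{15}$$
where $E_a$ is defined at all levels by the formula in Lemma 4.

Let $V_a=\mu_a+\delta_jU$ for indices assigned at critical levels, and $V_a=b_a$ for all others. Write $\|\cdot\|_*=(\mathbb E_U\|\cdot\|^p)^{1/p}$, where the data are held fixed. We compare both $S$ and $\hat S$ with
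$$S_*=\|(V-\eta)_+\|_* .$$

#### Approximation error

We show that, with high probability,
$$\|(|V-m|-\delta)_+\|_*^p\le C\delta^p.\tag{16}$$
We split the indices into four groups and use Lemma 3 for each.

*Critical levels.* By (7), $|V_a-m_a|\le\delta_j(C+|U|)$. A level with $A_j\ge A$ therefore contributes at most $C\delta^p(A/A_j)^{s-p}$. For a level with $A_j<A$, the inequality $(x-\delta)_+^p\le x^{s+1}\delta^{p-s-1}$ bounds the contribution by $C\delta^pA_j/A$. Both series are geometric, because $s-p\ge d/\beta$.

*Levels with $A_j>e^{BK}A$.* These contain at most $CN$ indices. If all their events $E_a$ hold, they contribute at most
$$C\sum_j(A/A_j)^s(e^KA_j)^p\le C(e^KA)^pe^{-BKd/\beta}\le C(e^{-K}A)^p\le C\delta^p,$$
where we used $Bd/\beta\ge4\ge2p$.

*Levels with $A_j<e^{-BK}A$.* Put $\lambda_j=A/A_j>e^{2K}$. The bias in (6) is at most $\delta/2$, so
$$P(|b_a-m_a|>\delta)\le2e^{-\lambda_j^2/(8DK)}\le2e^{-2\lambda_j}.$$
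These levels contribute zero outside an event of probability at most $CN\sum_j\lambda_j^se^{-2\lambda_j}\le CN\exp(-e^{2K})$.

*Unassigned indices.* These contribute at most $CK/N=CA^s\le\delta^2\le\delta^p$, by (3).

Thus (16) fails with probability at most $CN\exp(-e^{2K})$. When it holds, (4) and Minkowski's inequality give
$$S(\eta+\delta)-C\delta\le S_*\le S(\eta-\delta)+C\delta.\tag{17}$$

#### Estimation error

Only critical levels contribute to $N^{-1}\sum_a\hat\psi_a(\eta)-S_*^p$. Fix such a level $j$. For an index $a$ assigned there, put
$$v_a=\frac{b_a-\eta}{\delta_j},\qquad y_a=\delta_j+(m_a-\eta)_+,\qquad\zeta_a=1_{E_a}\big(\hat\psi_a(\eta)-\delta_j^pg(v_a+u_a)\big).$$
Note that $\delta_j^pg(v_a+u_a)=\mathbb E_U(V_a-\eta)_+^p$, and that $y_a$ is deterministic. Taylor expansion gives
$$\zeta_a=1_{E_a}\delta_j^p\sum_{k\ge1}g^{(k)}(v_a)\big(M_{a,k}-u_a^k/k!\big).$$
On $E_a$ we have $1+(v_a)_+\le e^{2K}y_a/\delta_j$ and $|u_a|\le e^{2K}$. It follows that
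$$|\mathbb E\zeta_a|\le Ce^{(2-\Gamma)K}\delta_jy_a^{p-1},\qquad|\zeta_a|\le e^{C_1K}\delta_jy_a^{p-1},\tag{18}$$
where $C_1$ depends on $\kappa$ but not on $c$. The first bound follows from (14) and Lemma 4. For the second, use (14) on the $T$ clipped terms, and bound $g(v_a+u_a)-g(v_a)$ by the mean value theorem.

Let $\bar y=(N^{-1}\sum_ay_a^p)^{1/p}$, with sums now running over level $j$. Since $n_j/N\le Ce^{sBK}$, Hölder's inequality gives
$$N^{-1}\sum_ay_a^{\nu}\le Ce^{sBK}\bar y^{\nu}\qquad\text{for }0\le\nu\le p.\tag{19}$$
We apply this with $\nu=p-1$ and with $\nu=2p-2$.

The variables $N^{-1}\sum_{a\text{ assigned to }Q}\zeta_a$ are independent across the cubes $Q$ of level $j$, because each uses only observations in its own cube. By (18), they have deterministic absolute bounds $c_Q$. Cauchy–Schwarz, Lemma 3 and (19) give
$$\sum_Qc_Q^2\le Ce^{(2C_1+sB)K}\,\frac{KA_j^{-2}}N\,\delta_j^2\bar y^{2p-2}\le e^{-(2\Gamma+3)K}\delta_j^2\bar y^{2p-2}.$$
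The last step uses $KA_j^{-2}/N\le e^{2BK}A^{d/\beta}$ and (3).

By Hoeffding's inequality, $N^{-1}\sum_a\zeta_a$ is within $e^{-\Gamma K}\delta_j\bar y^{p-1}$ of its mean, except with probability $2\exp(-e^{3K}/2)$. Adding the bound on the mean from (18) and (19) gives
$$\Big|N^{-1}\sum_a\zeta_a\Big|\le Ce^{(2+sB-\Gamma)K}\delta_j\bar y^{p-1}.$$

We have $\delta_j\le e^{BK}\delta$, and Minkowski's inequality gives
$$\bar y\le S_*+C\delta_j(n_j/N)^{1/p}\le Ce^{(s+1)BK}(S_*+\delta).$$
There are at most $CK$ critical levels. Suppose that their Hoeffding bounds and all their events $E_a$ hold. The definition of $\Gamma$ then yields
$$\Big|N^{-1}\sum_{a=1}^n\hat\psi_a(\eta)-S_*^p\Big|\le CKe^{-K}\delta(S_*+\delta)^{p-1}\le\delta(S_*+\delta)^{p-1}.$$

#### Combining the bounds

The last display implies $\hat S(\eta)^p\le(S_*+\delta)^p$. If $S_*\ge2\delta$, it also implies
$$\hat S(\eta)^p\ge S_*^{p-1}(S_*-2\delta)\ge(S_*-2\delta)^p.$$
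Hence $|\hat S(\eta)-S_*|\le2\delta$ in all cases, and (17) gives the claimed inequalities.

By (15) and the other probability bounds above, the total failure probability is at most $CNe^{sBK}\exp(-e^{2K})$. Since $e^K\ge N^c$, this is at most $\exp(-N^c)$ for $N\ge N_0$. ∎

### A.6 Proof of Theorem 2

Fix $\theta$, condition on the covariates, and apply Proposition 1 at every grid value of $\eta$. The lower inequality gives $\hat R(\theta)\ge\Phi(m_\theta)-C\delta$.

The infimum defining $\Phi(m_\theta)$ is attained at some $\eta^\star\in[0,1]$. At a grid point in $[\eta^\star+\delta,\eta^\star+2\delta]$, the upper inequality gives $\hat R(\theta)\le\Phi(m_\theta)+C\delta$.

Now apply Lemma 1(iii) with $u=N^c$. Since $1/s<1/2$, we have $\sqrt{u/N}\le\delta$ for small $c$ and large $N$. Thus $|\hat R(\theta)-R_p(\theta)|\le C\delta$ except with probability $CN\exp(-N^c)$.

With $c_0=c/2$, a union bound over $\Theta_N$ has failure probability at most
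$$CN(3N)^{N^{c_0}}\exp(-N^c)\le\exp(-N^{c_0}).$$
Finally, $R_p$ is $L$-Lipschitz in $\theta$, so restricting to $\Theta_N$ costs at most $L/N$. Since $\delta\asymp\varepsilon_N$, the theorem follows. ∎

### A.7 Proof of Theorem 3

The symbols $A,K,h$ are defined afresh in this section. Limits are as $N\to\infty$ and are uniform in $\alpha\le\frac12$.

#### Preliminaries

Fix $\sigma\in(0,\frac12]$ and let $\mathcal C=[0,\frac12]^d$. Let $P_X$ put mass $(\sigma\alpha)^p$ uniformly on $\mathcal C$ and the remaining mass uniformly on its complement. For bounded $f$ vanishing outside $\mathcal C$, define
$$V(f)=\big(\mathbb E[f_+^p\mid X\in\mathcal C]\big)^{1/p},\qquad\rho(f)=\inf_{\eta\in\mathbb R}\big\{\eta+\alpha^{-1}(\mathbb E(f-\eta)_+^p)^{1/p}\big\}.$$

**Lemma 5.** *There is $\gamma\in[\frac13,1]$, independent of $f$, such that*
$$\gamma\sigma V(f)\le\rho(f)\le(\gamma+2\sigma)\sigma V(f).$$
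*The infimum defining $\rho(f)$ is attained in $[-2\sigma V(f),0]$.*

*Proof.* Write $V=V(f)$. For $\eta\ge0$, the objective is at least $\eta+\sigma(V-\eta)\ge\sigma V$, and $\sigma V$ is its value at $0$. For $\eta=-u\le0$, the objective lies between $O(u)$ and $O(u)+\sigma u$, where
$$O(u)=\big(\sigma^pV^p+(\alpha^{-p}-\sigma^p)u^p\big)^{1/p}-u.$$
Since $\alpha^{-p}-\sigma^p\ge2^p-\frac12\ge(3/2)^p$, we have
$$O(u)\ge\max\{\sigma V-u,\ u/2\}\ge\sigma V/3.$$
Both $O$ and the objective are therefore minimized at points with $u\le2\sigma V$. By homogeneity, $\min O=\gamma\sigma V$ with $\gamma\in[\frac13,1]$. ∎

**Lemma 6.** *There are constants $0\le v_0<v_1$, depending only on $p$, with the following property. For each $K$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $K$, such that $K(\int z_+^p\,d\nu_i)^{1/p}\to v_i$ as $K\to\infty$.*

*Proof.* The Jackson kernel
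$$W_K(t)=\frac{3}{2\pi K(2K^2+1)}\Big(\frac{\sin(Kt/2)}{\sin(t/2)}\Big)^4$$
is a probability density on $[-\pi,\pi]$ and a trigonometric polynomial of degree $2K-2$. On $|u|\le\pi K$, the function $K^{-1}W_K(u/K)$ is bounded by $C\min\{1,u^{-4}\}$. It converges pointwise to
$$W(u)=\frac3{4\pi}\Big(\frac{\sin(u/2)}{u/2}\Big)^4.$$

The function $u_+^pW(u)$ is continuous, integrable and nonzero, and it vanishes on a half-line. It is therefore not analytic, so its Fourier transform is not compactly supported. Choose $\omega>3$ and a phase $\vartheta$ with
$$\int u_+^pW(u)\cos(\omega u+\vartheta)\,du>0.$$
Let $\nu_1$ and $\nu_0$ be the laws of $\sin t$ under the densities $W_K(t)\big(1\pm\cos(\lceil\omega K\rceil t+\vartheta)\big)$, with the plus sign for $\nu_1$.

For $0\le k\le K$, the polynomial $W_K(t)\sin^kt$ has degree below $3K$, so it is orthogonal to the cosine. Both densities therefore integrate to one, and the moments match. Substituting $t=u/K$ and using dominated convergence, we find that $K^p\int z_+^p\,d\nu_i$ tends to $\int u_+^pW(u)(1\pm\cos(\omega u+\vartheta))\,du$. ∎

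For an integer $1/h$, divide $\mathcal C$ into $h^{-d}$ equal cubes. Fix a nonzero smooth $\varphi$ with compact support in $(0,1)^d$ and $|\varphi|\le1$. Let $\varphi_j$ be its rescaled copy on cube $j$, and put
$$f_z=A\sum_jz_j\varphi_j,\qquad z_j\in[-1,1],\qquad A=c_2h^\beta.$$
For a sufficiently small constant $c_2$, every $f_z$ belongs to $\Lambda^\beta(\frac12)$ and satisfies $|f_z|\le\frac14$. Let $Y^0\in\{\pm\frac14\}$ have conditional mean $f_z(X)$.

#### Closeness of the mixtures

Relative to $z=0$, the observations in cube $j$ have likelihood ratio $\prod_i(1+z_jc_i\epsilon_i)$, where $c_i=4A\varphi_j(X_i)$ and $\epsilon_i=4Y_i^0$. Under $z=0$, the $\epsilon_i$ are independent uniform signs. Also,
$$n\,\mathbb Ec_1^2\le\lambda:=8NA^2h^d.$$

Mix $z_j$ according to two laws on $[-1,1]$ whose $k$th moments differ by $\Delta_k$. Distinct products of signs are orthonormal, so the difference of the two mixed likelihood ratios has second moment
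$$\sum_k\Delta_k^2\binom nk(\mathbb Ec_1^2)^k\le\sum_k\Delta_k^2\frac{\lambda^k}{k!}.\tag{20}$$
The conditional total variation distance in this cube, averaged over the covariates, is at most half the square root of (20).

For part (a), take $\varphi\ge0$ and $K=\lceil2\log N\rceil$. Let $1/h$ be the smallest integer for which $\lambda\le K/e^2$. Then
$$h\asymp(K/N)^{1/(2\beta+d)},\qquad A/K\asymp\varepsilon_N.$$
Under prior $i$, draw the $z_j$ independently from $\nu_i$. We have $\Delta_k=0$ for $k\le K$. For $k>K$, we have $|\Delta_k|\le2$ and $\lambda^k/k!\le e^{-k}$.

Given the covariates, each mixture is a product over cubes. The total variation distance between the two mixtures is therefore at most
$$h^{-d}e^{-K/2}=o(1).\tag{21}$$

#### Separation of the risks

Let $\delta'=A\|\varphi\|_{L^p}/K$. Since $K^ph^{d/2}\to0$, Chebyshev's inequality and Lemma 6 show that $V(f_z)/\delta'\to v_i$ in probability under prior $i$.

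Choose $\sigma$ so that $2\sigma v_1\le(v_1-v_0)/12$, and put
$$t_0=\gamma\sigma\delta'(v_0+v_1)/2,\qquad\Delta=\sigma\delta'(v_1-v_0)/13.$$
By Lemma 5, with probability $1-o(1)$ we have $\rho(f_z)\ge t_0+\Delta$ under prior $1$, and $\rho(f_z)\le t_0-\Delta$ under prior $0$.

Set $Y=Y^0-t_0$. For large $N$ we have $|Y|\le\frac12$, and $m_\theta=\frac12+\theta(f_z-t_0)$ satisfies Assumption A2. The location of the minimizer in Lemma 5 shows that the constraint $\eta\ge0$ in (1) is inactive. Hence
$$R_p(\theta)=\tfrac12+\theta(\rho(f_z)-t_0).$$
Outside events of probability $o(1)$, the excess risk is at least $\Delta\hat\theta$ under prior $1$ and at least $\Delta(1-\hat\theta)$ under prior $0$. By (21), the two Bayes risks sum to at least $\Delta(1-o(1))$. Since $\Delta\asymp\varepsilon_N$, this proves (a).

#### Unrestricted model classes

For (b), take $\beta=1$, $\sigma=\frac12$, and $\int\varphi=0$. Let $\Theta$ consist of the $\frac12$-Lipschitz functions that vanish outside $\mathcal C$ and have integral zero. These satisfy $|\theta|\le\frac14$, and they include every $f_z$. Set
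$$Y=\tfrac12+2Y^0,\qquad\ell(\theta;x,y)=\tfrac14+\tfrac y2-\theta(x).$$
Assumption A1 holds, with $m_\theta=\frac12+f_z-\theta$.

By Lemma 5, $R_p(\theta)=\frac12+\rho(f_z-\theta)$, and its minimum is $\frac12$. Since $f_z-\theta$ has mean zero on $\mathcal C$, the excess risk is at least
$$\tfrac16V(f_z-\theta)\ge\tfrac1{12}\mathbb E\big[|f_z-\theta|\,\big|\,X\in\mathcal C\big].$$

Let $1/h$ be the smallest integer with $\lambda\le\frac18$, so that $A\asymp N^{-1/(d+2)}$. Following Assouad's method, draw the $z_j$ as independent uniform signs. By (20), flipping one sign changes the law of the sample by at most $(e^\lambda-1)^{1/2}\le\frac12$ in total variation.

For any $\theta$, the contributions of cube $j$ to the last conditional expectation under $z_j=1$ and $z_j=-1$ sum to at least $2Ah^d\|\varphi\|_{L^1}$. Each cube therefore contributes at least $Ah^d\|\varphi\|_{L^1}/2$ on average. Summing over the cubes proves (b). ∎

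### A.8 Proof of Corollary 1

Let $x_i=(i-1)/(n-1)$ and
$$\bar f(x)=\int_0^1f\big((1-\tfrac1n)x+\tfrac tn\big)\,dt.$$
Then $\bar f\in\Lambda^\beta(L)$. The scaled increments $n\int_{(i-1)/n}^{i/n}dY$ are independent $\mathsf N(\bar f(x_i),1)$ variables. Affine transformations of them follow model (2) with $m=(1\pm\bar f)/2$.

Apply Proposition 1 to both signs, with $p=1$, $N=n$ and $\eta=\frac12$. In this case $S$ is $1$-Lipschitz in $\eta$. Twice the sum of the two estimates is therefore within $C\varepsilon_n$ of $n^{-1}\sum_i|\bar f(x_i)|$, except with probability $2\exp(-n^c)$. That average differs from $\int|f|$ by $O(n^{-(\beta\wedge1)})=o(\varepsilon_n)$. Clipping the estimate to $[0,1]$ gives the upper bound.

For the lower bound, use the priors of Theorem 3(a) with $d=p=1$ and $N=n$. In one cell, the likelihood ratios for coefficients $z$ and $z'$ have inner product $e^{\lambda'zz'}$ under $f=0$, where $\lambda'=nA^2\int\varphi_j^2\le\lambda$. Expanding the exponential gives the upper bound in (20), so (21) still holds.

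Since $|z|=2z_+-z$ and the first moments match, the two prior means of $\int|f_z|$ differ by order $A/K\asymp\varepsilon_n$. Its standard deviation under either prior is $O(A\sqrt h)=o(\varepsilon_n)$. Thresholding an estimator at the midpoint of the two means gives a test, whose error probabilities sum to at least $1-o(1)$ by (21). The worst-case risk of every estimator is therefore at least a constant multiple of $\varepsilon_n$. ∎
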